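\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\proj}[1]{\lvert #1 \rangle\!\langle #1 \rvert}
\newcommand{\QBCE}{\mathrm{QBCE}}
\newcommand{\BCE}{\mathrm{BCE}}
\newcommand{\BNE}{\mathrm{BNE}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Quantum Information Structures and Full Implementation]{Quantum Information
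Structures and the Virtual Full Implementation of Bayes Correlated Equilibria in Rich Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An information designer can induce any Bayes correlated equilibrium in some
equilibrium, but with classical signals can guarantee much less in every equilibrium.
We show that quantum signals close this gap in rich finite games with two or more
players. For every Bayes correlated equilibrium and every $\eps>0$, some
finite-dimensional, unentangled information structure has all its equilibrium outcomes
within $\eps$ of it. Payoffs and prior are left unchanged. Richness asks for dominance
states, a spanning condition that follows from them when actions are binary, and two
generic conditions. For binary-action supermodular games with two-sided dominance states,
in which every player affects every other, we obtain a dichotomy: quantum signals add
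nothing for monotone objectives if the game has a weighted potential, and close the whole
gap otherwise. For generic finite games of complete information, an outcome is robust to
quantum incomplete information exactly when it is the only correlated equilibrium. In
particular, risk dominance no longer implies robustness.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A designer who controls what the players of a game learn about a payoff state can induce
exactly the Bayes correlated equilibria (BCE) of Bergemann and Morris~\cite{BM2016}. This
is \emph{partial} implementation: the intended outcome arises in one equilibrium, and the
players are trusted to choose that one. Under \emph{full} implementation the outcome must
arise in every equilibrium. The second requirement is much stronger. In binary-action
supermodular games, Morris, Oyama and Takahashi~\cite{MOT2024} show that obedience must
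then be strengthened to sequential obedience, and the designer may lose almost all of the
value of partial implementation.

Sezer~\cite{Sezer2026} has extended the Bergemann--Morris framework to signals that are
quantum systems, prepared as a function of the payoff state. Each player measures their
own system and takes a classical action. The resulting quantum Bayes correlated
equilibria (QBCE) form a subset of the classical BCE outcomes of the game without prior
information. Under partial implementation, therefore, a designer has no use for quantum
signals. This paper asks what they are worth under full implementation. In a large class
of games the answer is that they recover the entire loss.

\subsection{Why the classical theory does not settle the question}

The classical lower bounds on that loss rest on monotonicity. In a supermodular game one
starts from the lowest strategy profile and lets best replies climb to the smallest
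equilibrium. Each type switches once, and the common prior limits how far the climb can
go. A related accounting gives the critical path theorem of Kajii and
Morris~\cite{KM1997}, and with it the robustness of risk-dominant equilibria.

With a quantum signal and two actions, a best reply is the projection onto the positive
eigenspace of an incentive operator. That projection is not a monotone function of the
operator, so the accounting breaks down. Moreover, a player makes one measurement for all
contingencies. An incentive supplied on a rare event can therefore change behaviour on a
common event, if the signals sent on the two events are not orthogonal.

\subsection{The construction and what it yields}

Our main result, Theorem~\ref{thm:main}, concerns \emph{rich} games. Every action must be
dominant in some state, each player's payoff vectors must positively span all
incentives, and the players' interactions must satisfy two generic conditions. In such a
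game every QBCE is approximately the outcome of all equilibria, once its canonical
expansion is supplemented by a public random number and mixed with a small amount of a
separable state.

The public number $k\in\{1,\dots,K\}$ splits the game into $K$ copies, each of
probability $1/K$. Any single copy can be forced into the target equilibrium by an
incentive of order $1/K$. Installing a separate incentive for each copy would use
probability of order one. We install a single quantum incentive, of probability
$O(K^{-1/4})$, that can be aimed at any copy. On a rare event a player receives a
superposition of all $K$ signals with random signs, and the behaviour of another player
determines which sign is worth guessing. Guessing the $k$th sign requires a measurement
that also dictates the action taken in copy $k$.

Further rare types, whose incentives come from the game's own payoffs, aim this incentive
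at the first copy that is off target. There can then be no such copy in equilibrium.
These types must observe the copies without disturbing them, and yet control events much
more likely than those through which they observe. This needs an asymmetry between the
players' effects on one another. Weighted potential games have no such asymmetry, and in
the binary-action supermodular class studied below they are the only exception.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} gives the model
and Section~\ref{sec:rich} states the main theorem. The proof occupies
Sections~\ref{sec:circuits} and~\ref{sec:steering}. Section~\ref{sec:super} treats
supermodular games and Section~\ref{sec:robust} treats robustness.
Section~\ref{sec:example} compares the classical and quantum guarantees in an investment
game.

\section{Related work and contributions}\label{sec:related}

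\subsection{Review of the related literature}

\paragraph{Full implementation by information design.} Mathevet, Perego and
Taneva~\cite{MPT2020} study information design under adversarial equilibrium selection.
The closest result to ours is the characterization in~\cite{MOT2024}, which builds on
Oyama and Takahashi~\cite{OT2020} and on the contagion arguments of
Rubinstein~\cite{Rubinstein1989} and Carlsson and van Damme~\cite{CvD1993}. All signals
in these papers are classical. We use the construction of~\cite{MOT2024} in the potential
half of Theorem~\ref{thm:dichotomy}.

\paragraph{Robustness.} Kajii and Morris~\cite{KM1997} prove that a unique correlated
equilibrium is robust to incomplete information, and so is a $\mathbf p$-dominant
equilibrium with $\sum_ip_i<1$. Ui~\cite{Ui2001} treats potential
games~\cite{MS1996} by maximizing the expected potential, an idea we reuse. Weinstein and
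Yildiz~\cite{WY2007} use dominance states to select any rationalizable action. Their
perturbations are small in the product topology on belief hierarchies, which does not
control the ex ante probability of the selected behaviour. We control that probability.

\paragraph{Quantum signals in games.} La Mura~\cite{LaMura2005} and Auletta et
al.~\cite{AFRSW2021} study quantum advice that is independent of the payoff state. Wang,
Scarpa and Winter~\cite{WSW2026} show that even separable advice can outperform classical
correlation in that setting. Those advantages consist in creating new equilibria. Ours
consists in removing unwanted ones. We take the state-dependent model, the QBCE concept
and its Loewner characterization from~\cite{Sezer2026}.

\paragraph{Borrowed techniques.} Cutting an outcome into many small pieces and
concentrating incentives on the first piece that goes wrong is the idea of Abreu and
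Matsushima~\cite{AM1992}. Their designer chooses the game form and can impose fines,
whereas ours can do neither. Simulating circuits by best replies is familiar from
Daskalakis, Goldberg and Papadimitriou~\cite{DGP2009}. Our superposed signals are a form
of quantum random access code~\cite{ANTV2002}.

\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Full implementation} (Theorem~\ref{thm:main}, Corollary~\ref{cor:value}).
In rich games, separable quantum signals implement every BCE fully, up to an arbitrarily
small error. The designer's worst-equilibrium value equals the best-equilibrium value.
\item \textbf{A dichotomy} (Theorem~\ref{thm:dichotomy}). Among binary-action
supermodular games with two-sided dominance states in which every player affects every
other, this conclusion holds whenever there is no weighted potential. When there is one,
the quantum and classical values agree for monotone objectives.
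\item \textbf{Robustness} (Theorem~\ref{thm:robust}). In generic finite games, robustness
to quantum incomplete information is equivalent to uniqueness of correlated equilibrium.
\item \textbf{A separation} (Proposition~\ref{prop:example}). In a family of two-player,
three-state investment games, the probability of joint investment that can be guaranteed
has supremum $1$ with quantum signals, and is arbitrarily small with classical ones.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ players, forming the set $N$. A \emph{basic game}
$G=(\Omega,(A_i),(u_i),\psi)$ has a finite state set $\Omega$, finite action sets with
$|A_i|\ge2$, payoffs $u_i:A\times\Omega\to\R$ and a prior $\psi$ of full support. In
the proofs of the general results we rescale so that $|u_i|\le1$. Hilbert spaces are
finite dimensional, $I$ is the identity, and $\succeq$ is the Loewner order.

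\begin{definition}[Structures and equilibria]
A \emph{quantum information structure} $Q$ consists of spaces $\Hil_i$ and density
operators $\rho_\omega$ on $\Hil=\bigotimes_i\Hil_i$. It is \emph{separable} if each
$\rho_\omega$ is a mixture of product states. A \emph{strategy} of player $i$ is a POVM
$(E_i^a)_{a\in A_i}$ on $\Hil_i$, that is, a family of positive semidefinite operators
summing to $I$. A strategy profile has the \emph{outcome}
\[
\nu(\omega,a)=\psi(\omega)\Tr\Big[\rho_\omega\bigotimes_iE_i^{a_i}\Big].
\]
It is an \emph{equilibrium} if no player gains by using another POVM. The set of
equilibrium outcomes is $\BNE(G,Q)$.
\end{definition}

Strategy sets are compact and convex and payoffs are multilinear, so equilibria exist and
randomization is already included. Finite classical structures are those diagonal in a
product basis. Player $i$'s expected payoff is $\sum_b\Tr[E_i^bX_i^b]$, where the
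\emph{payoff operators} are
\begin{equation}\label{eq:X}
X_i^b=\sum_{\omega,a_{-i}}u_i(b,a_{-i},\omega)\,
\Tr_{-i}\Big[\psi(\omega)\rho_\omega\Big(I\otimes\bigotimes_{j\ne i}E_j^{a_j}\Big)\Big].
\end{equation}

A \emph{decision rule} for $Q$ is a family $\rho_\omega^a\succeq0$ with
$\sum_{a\in A}\rho_\omega^a=\rho_\omega$. By \cite[Thm.~6.2]{Sezer2026} it is a QBCE if
and only if
\begin{equation}\label{eq:obed}
\sum_{\omega,a_{-i}}\psi(\omega)\big[u_i(a,\omega)-u_i(b,a_{-i},\omega)\big]
\Tr_{-i}\rho_\omega^{a}\ \succeq\ 0\qquad\text{for all }i\text{ and }a_i,b\in A_i,
\end{equation}
and the reader may take this as the definition. Its outcome is
$\psi(\omega)\Tr\rho^a_\omega$, and $\QBCE(G,Q)$ is the set of these outcomes. Its
\emph{canonical expansion} is the structure $\sum_a\rho_\omega^a\otimes\proj a$, in which
player $i$ also receives the recommendation $a_i$. Following the recommendations is one
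equilibrium of the canonical expansion \cite[Thm.~8.3 and Cor.~8.4]{Sezer2026}.

When every $\Hil_i=\C$, condition~\eqref{eq:obed} is classical obedience, and we write
$\BCE(G)$ for the set of outcomes. A player can always relabel the results of a
measurement, so
\begin{equation}\label{eq:upper}
\BNE(G,Q)\subseteq\BCE(G)\qquad\text{for every }Q.
\end{equation}

\begin{definition}[Virtual full implementation]
An outcome $\nu$ is \emph{virtually fully implementable} by a class of structures if, for
every $\eps>0$, some $Q$ in the class satisfies $\|\nu'-\nu\|_1\le\eps$ for all
$\nu'\in\BNE(G,Q)$. For an objective $V:A\times\Omega\to\R$ put
\[
V_{\mathrm q}=\sup_Q\ \min_{\nu\in\BNE(G,Q)}\Ex_\nu V,\qquad
V_{\BCE}=\max_{\nu\in\BCE(G)}\Ex_\nu V,
\]
and define $V_{\mathrm c}$ like $V_{\mathrm q}$, with the supremum over finite classical
structures.
\end{definition}

Thus $V_{\mathrm c}\le V_{\mathrm q}\le V_{\BCE}$ in every game.

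\section{Rich games and the implementation theorem}\label{sec:rich}

A \emph{port} $p$ is a player $i$ together with an ordered pair $(p^0,p^1)$ of distinct
actions of that player. A \emph{background} for two players $i\ne j$ is a pair
$z=(a_{-ij},\omega)$. For a port $p$ of $i$ and a port $q$ of $j$, set
\[
d_p(a_j,z)=u_i(p^1,a_j,z)-u_i(p^0,a_j,z),\qquad
w_{pq}(z)=d_p(q^1,z)-d_p(q^0,z).
\]
So $d_p$ is the gain from switching at $p$, and $w_{pq}$ is the effect of a switch at $q$
on that gain.

\begin{definition}[Rich game]\label{def:rich}
The basic game $G$ is \emph{rich} if the following hold.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em]
\item Each action of each player is strictly dominant in some state. For each $i$, every
vector in $\R^{A_i}$ is a constant vector plus a nonnegative combination of the vectors
$u_i(\cdot,a_{-i},\omega)$.
\item For every port $p$ and every other player $j$, the functions $d_p(\cdot,z)$ and the
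constants together span $\R^{A_j}$.
\item There are ports $p_0,p_1,\dots,p_\ell=p_0$, consecutive ones belonging to different
players, and backgrounds $z_1,\dots,z_\ell$ such that
\[
\prod_{t=1}^\ell|w_{p_tp_{t-1}}(z_t)|\ >\ \prod_{t=1}^\ell|w_{p_{t-1}p_t}(z_t)|.
\]
\end{enumerate}
\end{definition}

Richness does not involve the prior, so the dominance states may be arbitrarily unlikely.
Condition (R1) is open, and with binary actions its second sentence follows from its
first. It implies $|\Omega|\ge\max_j|A_j|\ge2$. With that many states, (R2) and (R3) hold
outside a proper algebraic set of payoffs. For (R2) this is a rank condition. For (R3),
take $\ell=2$ and backgrounds $z,z'$ with different states. Generically
$|w_{qp}(z)w_{pq}(z')|\ne|w_{pq}(z)w_{qp}(z')|$, and exchanging $z$ with $z'$ exchanges
the two sides. Hence almost every game satisfying (R1) is rich.

Write $\sigma_K=\frac1K\sum_{k=1}^K\proj k^{\otimes n}$ for a public random number.

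\begin{theorem}[Full implementation]\label{thm:main}
Let $G$ be rich, let $Q$ be a quantum information structure, and let $(\rho^a_\omega)$ be
a QBCE of $(G,Q)$ with outcome $\nu$. For every $\eps>0$ there are an integer $K$ and a
structure $\widehat Q$, on enlarged finite-dimensional local spaces, of the form
\[
\widehat\rho_\omega=(1-\eps_\omega)\Big(\sum_a\rho^a_\omega\otimes\proj a\Big)\otimes\sigma_K
+\eps_\omega\tau_\omega,\qquad 0\le\eps_\omega\le\eps,\quad\tau_\omega\text{ a separable state},
\]
such that $\|\nu'-\nu\|_1\le\eps$ for every $\nu'\in\BNE(G,\widehat Q)$.
\end{theorem}

\begin{corollary}[No loss from adversarial selection]\label{cor:value}
In a rich game, an outcome is virtually fully implementable by quantum structures if and
only if it belongs to $\BCE(G)$, and separable structures suffice. Hence
$V_{\mathrm q}=V_{\BCE}$ for every objective $V$.
\end{corollary}

\begin{proof}
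Necessity follows from \eqref{eq:upper}, since $\BCE(G)$ is closed. For sufficiency apply
Theorem~\ref{thm:main} with every $\Hil_i=\C$.
\end{proof}

\section{Circuits inside an information structure}\label{sec:circuits}

In this section and the next, $G$ is rich. The letter $\kappa$ denotes constants that
depend only on the payoffs of $G$.

\subsection{Schemes}

It is convenient to postpone normalization. A \emph{scheme} is a family of operators
$\Sigma_\omega\succeq0$, used in place of $\psi(\omega)\rho_\omega$ in \eqref{eq:X}. Each
player's space will be an orthogonal sum of \emph{cells}, and every $\Sigma_\omega$ will
be block diagonal with respect to the cells of every player. Only the compressions of a
POVM to the cells then matter, and they can be chosen independently. A strategy is thus a
POVM on each cell, and a profile is an equilibrium exactly when it is optimal on each
cell.

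An \emph{event} of weight $m>0$ in state $\omega$ adds $m\bigotimes_i\proj{v_i}$ to
$\Sigma_\omega$, where each $v_i$ is a unit vector in a cell of player $i$. We say that
$i$ \emph{holds} $v_i$ and that the event \emph{touches} that cell. It changes each payoff
operator by at most $m$ in trace norm.

The target equilibrium will be played on \emph{main cells}, introduced in
Section~\ref{sec:steering}. The other cells enter the scheme only through events, and are
of four kinds.
\begin{itemize}[leftmargin=1.8em]
\item Each player has a one-dimensional \emph{anchor} for each of their actions.
\item Each player has a one-dimensional \emph{idle cell}.
\item A \emph{bit} at a port $p$ is a one-dimensional cell of the player of $p$. Its
\emph{value} is the probability of $p^1$, and its \emph{gain} is $X^{p^1}-X^{p^0}$.
\item A \emph{qubit} at $p$ is a two-dimensional cell of that player, with gain defined in
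the same way.
\end{itemize}
In the \emph{restricted game}, anchors must play their own action, and bits and qubits
must use the two actions of their port. We design everything in the restricted game, from
two kinds of events.

A \emph{bias} on a cell of player $i$ is a collection of events in which $i$ holds vectors
of that cell and all other players hold anchors. Let $B^b$, $b\in A_i$, be Hermitian
operators on the cell. By (R1) and the spectral theorem, there is a bias that adds $B^b$
to $X_i^b$ for every $b$, up to an operator independent of $b$. Such an operator does not
affect incentives. The bias has weight at most $\kappa\sum_b\|B^b\|_1$ and uses only
vectors in the ranges of the $B^b$.

A \emph{link} with background $z=(a_{-ij},\omega)$ is an event in state $\omega$ in which
$i$ and $j$ hold prescribed vectors and the remaining players hold the anchors of
$a_{-ij}$. Suppose that a link of weight $m$ joins a vector $v$ in a bit or qubit at $p$
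to a vector $v'$ of player $j$. It adds
\begin{equation}\label{eq:link}
m\sum_{a\in A_j}d_p(a,z)\bra{v'}E_j^a\ket{v'}\ \proj v
\end{equation}
to the gain of the first cell. If $v'$ lies in a bit or qubit at $q$, this is
$m\,w_{pq}(z)\bra{v'}E_j^{q^1}\ket{v'}\proj v$ plus a fixed operator, which a bias of
weight at most $\kappa m$ can cancel.

\begin{lemma}[Enforcing the restrictions]\label{lem:enforce}
Suppose that the events of a scheme are biases and links of total weight $W>0$. One can add
events of total weight at most $\kappa W$, touching no main cell, so that every
equilibrium of the enlarged scheme obeys the restrictions and is an equilibrium of the
original restricted game.
\end{lemma}

\begin{proof}
Consider a bit or qubit at $p$ touched by events of total weight $W'$. We may assume
$W'>0$, since untouched bits and qubits can be deleted. Its payoff operators have norm at
most $W'$. Add a bias of $-3W'I$ for each action other than $p^0$ and $p^1$. Each event
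touches at most two bits or qubits, so the total weight remains at most $\kappa W$.

Next, for each anchor, add an event in a state where its action is strictly dominant, in
which the other players hold their idle cells. With weight a large enough multiple of
$W$, this makes the action strictly optimal at the anchor against every profile.

In any equilibrium the anchors therefore play their actions, and the biases work as
designed. On a bit or qubit, an excluded action $b$ has $X^b\prec X^{p^0}$. Hence $E^b=0$,
for otherwise it would pay to transfer $E^b$ to $p^0$. The new biases affect $p^0$ and
$p^1$ equally, so the remaining incentives are those of the restricted game.
\end{proof}

\subsection{Detectors}

Fix a finite list $\mathcal V$ of unit vectors in main cells, and let $j(v)$ be the owner
of $v$. The \emph{reading} of a strategy profile is
\[
x=\big(\bra vE^a_{j(v)}\ket v\big)_{v,a}\ \in\ \mathcal X:=\prod_{v\in\mathcal V}\Delta(A_{j(v)}).
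\]

\begin{definition}[Detector]
Let $F_0,F_1\subseteq\mathcal X$ be disjoint closed sets. A \emph{detector} for
$(F_0,F_1)$ at a port $p$ consists of finitely many new bits and qubits, biases on them,
and links joining them to each other or to vectors in $\mathcal V$. One of its bits, the
\emph{output}, is at $p$. For $e=0,1$, the output must have value $e$ whenever $x\in F_e$
and play is optimal on all the new cells.
\end{definition}

Incentives on the new cells depend on the main cells only through $x$, which we treat as a
free parameter. Detectors have two useful properties.

First, multiplying all weights of a detector by the same positive number gives another
detector. Its total weight can thus be made as small as we wish.

Second, detectors are \emph{stable}. Given a detector and $\eta>0$, there is $m>0$ with the
following property. If further events of total weight at most $m$ touch its cells, and
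play on those cells is optimal, then the output is within $\eta$ of $e$ for all $x\in F_e$.
Indeed, otherwise take counterexamples with $m\to0$. By compactness of $F_e$ and of the
strategy sets, a subsequence converges to a counterexample to the definition.

\begin{lemma}[Detection]\label{lem:detect}
Every pair of disjoint closed subsets of $\mathcal X$ has a detector at every port.
\end{lemma}

\begin{proof}
By (R2), any two ports $p,q$ of different players have a background with
$w_{pq}(z)\ne0$. In Steps 2--4 we always use such a background and write $w=w_{pq}(z)$.

\emph{Step 1: thresholds.} For $v\in\mathcal V$, a port $p$ of a player other than $j(v)$,
and a background $z$, let $\varphi(x)=\sum_ad_p(a,z)x_{v,a}$. By \eqref{eq:link}, a link
and a bias give a new bit at $p$ the gain $\varphi(x)-\theta$, for any $\theta\in\R$. This
is a detector for $(\{\varphi\le\theta-\eta\},\{\varphi\ge\theta+\eta\})$ for every
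$\eta>0$.

\emph{Step 2: changing the port.} Take a detector for $(F_0,F_1)$ at $q$, with output $y$,
and a port $p$ of another player. Link $y$ to a new bit at $p$, biased to have gain
$mw(y-\frac12)$. For small $m$, stability shows that this is a detector at $p$. It detects
$(F_0,F_1)$ if $w>0$ and $(F_1,F_0)$ if $w<0$. Any port can be reached in at most two such
steps.

\emph{Step 3: negation.} With $q,y,p$ as before, link $y$ to the vector
$\ket+=(\ket0+\ket1)/\sqrt2$ of a new qubit at $p$. Let $\mathsf X,\mathsf Z$ be the Pauli
matrices, and bias the qubit so that its gain is
\[
mw\big(\mathsf Z+(y-\tfrac12)\proj+\big)=mw\,(cI+\mathsf Z+c\,\mathsf X),\qquad c=\frac{2y-1}4.
\]
The eigenvalues $mw(c\pm\sqrt{1+c^2})$ have opposite signs. The optimal $E=E^{p^1}$ is
therefore unique, being the projection onto the positive eigenspace, and
\[
\bra\pm E\ket\pm-\frac12=\pm\frac{\sgn(w)\,c}{2\sqrt{1+c^2}},\qquad
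\ket-=\frac{\ket0-\ket1}{\sqrt2}.
\]
For small $m$ we have $c\le-\frac18$ on $F_0$ and $c\ge\frac18$ on $F_1$. Now link a new
bit at $q$ to one of the vectors $\ket\pm$, biased so that its gain is a nonzero multiple
of $\bra\pm E\ket\pm-\frac12$. If this link is light enough, the compactness argument for
stability shows that the sign of that quantity on $F_0$ and on $F_1$ is unaffected. The two
choices of vector give opposite outputs, so one of them gives a detector for $(F_1,F_0)$
at $q$.

By Steps 2 and 3, a pair with a detector at one port has a detector at every port, in
either order. Call such a pair \emph{detectable}.

\emph{Step 4: conjunction and disjunction.} Let $y,y'$ be outputs at $q$ of detectors for
$(F_0,F_1)$ and $(F_0',F_1')$, built on disjoint new cells. For small $m$, a new bit with
gain $mw(y+y'-\frac32)$ shows that $(F_0\cup F_0',F_1\cap F_1')$ is detectable. By
negation, so is $(F_0\cap F_0',F_1\cup F_1')$.

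\emph{Step 5: general pairs.} If $F_0$ or $F_1$ is empty, a single biased bit suffices.
Otherwise, note that by (R2) the finitely many functions $\varphi$ of Step 1 separate the
points of $\mathcal X$. So $D(x,x')=\max_\varphi|\varphi(x)-\varphi(x')|$ is a metric
inducing the usual topology, and $D(F_0,F_1)\ge3\eta$ for some $\eta>0$. For each
$x'\in F_1$, thresholds, negations and conjunctions show that
\[
\big(\{x:D(x,x')\ge3\eta\},\ \{x:D(x,x')\le\eta\}\big)
\]
is detectable. The first set contains $F_0$, and finitely many of the second sets cover
$F_1$. The disjunction of these detectors is a detector for $(F_0,F_1)$.
\end{proof}

Step 3 is the first use of quantum signals. It produces a decreasing response even if all
interactions in $G$ are complementarities.

\subsection{Amplification}

A detector is reliable only if the events attached to its output are very light.
Condition (R3) removes this limitation.

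\begin{lemma}[Control of a bit]\label{lem:control}
Let $y$ be a bit touched by events of total weight $W>0$. Let $F_0,F_1\subseteq\mathcal X$
be disjoint and closed, and let $\xi>0$. One can add new bits and qubits, and biases and
links of total weight at most $\kappa W$, such that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item apart from $y$ and the anchors, old cells are touched only by links to $\mathcal V$,
of total weight at most $\xi$;
\item if play is optimal on $y$ and on the new cells, then $y=e$ whenever $x\in F_e$.
\end{enumerate}
The constant $\kappa$ does not depend on $\mathcal V$, $F_0$, $F_1$ or $\xi$.
\end{lemma}

\begin{proof}
Repeat the cycle in (R3) periodically, and put $f_t=w_{p_tp_{t-1}}(z_t)\ne0$ and
$\bar f_t=w_{p_{t-1}p_t}(z_t)$. By (R3) there are $\ell$-periodic numbers $\theta_t>0$ with
\begin{equation}\label{eq:ratio}
\theta_t|\bar f_{t+1}|<|f_t|
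\end{equation}
and $\theta_1\cdots\theta_\ell>1$.

Let $J$ be a positive multiple of $2\ell$, and take new bits $y_0,\dots,y_J$ at the ports
$p_0,\dots,p_J$. Continue this chain by one or two further steps so that it ends at
$y_{J'}=y$, with consecutive bits belonging to different players. For these last steps,
choose backgrounds with $f_t\ne0$ and ratios $\theta_J,\dots,\theta_{J'-1}$ satisfying
\eqref{eq:ratio}. Since $p_J=p_0$, these choices can be made independently of $J$.

Link $y_{t-1}$ to $y_t$ with weight $m_t$, where $m_{t+1}=\theta_tm_t$ and
$m_{J'}|f_{J'}|=5W$. The weights decay geometrically as we move back along the chain.
Hence $\sum_tm_t\le\kappa W$ uniformly in $J$, and $m_1\to0$ as $J\to\infty$. Add biases,
of total weight at most $\kappa W$, so that for $1\le t<J'$ the gain of $y_t$ is
\begin{equation}\label{eq:chain}
m_tf_t\big(y_{t-1}-\tfrac12\big)+m_{t+1}\bar f_{t+1}\big(y_{t+1}-\tfrac12\big),
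\end{equation}
and the gain of $y$ is $m_{J'}f_{J'}(y_{J'-1}-\frac12)$ plus its old gain. The old gain is
at most $2W$ in absolute value.

The sign of $f_1\cdots f_{J'}$ does not depend on $J$. Make $y_0$ the output of a detector
at $p_0$, for $(F_0,F_1)$ if that sign is positive and for $(F_1,F_0)$ otherwise. Scale
the detector to total weight at most $\min(\xi,W)$. Choose $\eta>0$ with
$(1-2\eta)|f_1|>\theta_1|\bar f_2|$. Finally, take $J$ so large that, by stability, $y_0$
is within $\eta$ of its prescribed value for $x\in F_0\cup F_1$.

For such $x$, the first term of \eqref{eq:chain} at $t=1$ exceeds the second in absolute
value, whatever $y_2$ is. So $y_1\in\{0,1\}$, and $y_1-\frac12$ has the sign of
$f_1(y_0-\frac12)$. By \eqref{eq:ratio} the same reasoning applies to each later bit, and
it applies to $y$ because $5W/2>2W$. This proves (ii), and (i) holds by construction.
\end{proof}

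\section{Steering and the proof of the implementation theorem}\label{sec:steering}

\subsection{A single decision problem}

In the next lemma, $\ket1$ represents an ordinary signal and $\ket0$ an extra dimension.
The lemma shows that off-diagonal payoff terms can dictate the action taken on $\ket1$. It
also shows that, at any intermediate strength, they do no harm when that action is
already strictly best.

\begin{lemma}[Steering]\label{lem:steer}
Fix a space $\Hil_i$, an action $a\in A_i$, a nonconstant vector $\alpha\in\R^{A_i}$ and
$\gamma>0$. There are $c\in\R^{A_i}$ and $C>0$ with the following property. Let $R\ge1$
and $h\in[0,1]$, let $U^b$ be Hermitian operators on $\Hil_i$ of norm at most $2$, and
consider the payoff operators
\[
Y^b=\proj1\otimes U^b+\Big(Rh\alpha_b\big(\ket0\bra1+\ket1\bra0\big)-R^2c_b\proj0\Big)\otimes I
\]
on $\C^2\otimes\Hil_i$. Suppose that $h=1$, or that $U^a-U^b\succeq\gamma I$ for all
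$b\ne a$. Then every POVM whose payoff is within $\xi$ of the maximum satisfies
\[
r:=\Tr\big[(\proj1\otimes I)(I-E^a)\big]\le C(R^{-2}+\xi).
\]
\end{lemma}

\begin{proof}
Choose an action $o$ with $\alpha_o\ne\alpha_a$. Subtracting a common operator from all
the $Y^b$, we may assume that $\alpha_o=0$ and $\alpha_a\ne0$. Put $M=4+\gamma$, $c_o=0$
and $c_a=\alpha_a^2/M$. For the other actions choose $c_b>0$ with
$\alpha_b^2/c_b\le\gamma/2$. Completing the square gives
\[
Y^b=\proj1\otimes\widetilde U^b-\proj{\zeta_b}\otimes I,
\]
where $\widetilde U^o=U^o$, $\zeta_o=0$, and for $b\ne o$,
\[
\widetilde U^b=U^b+\frac{h^2\alpha_b^2}{c_b}I,\qquad
\ket{\zeta_b}=R\sqrt{c_b}\,\ket0-\frac{h\alpha_b}{\sqrt{c_b}}\ket1 .
\]
Under either hypothesis, $\widetilde U^a-\widetilde U^b\succeq\frac\gamma2I$ for all
$b\ne a$. Dropping the nonpositive terms involving $\zeta_b$, we see that any POVM earns
at most $\Tr\widetilde U^a-\gamma r/2$.

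Let $\Pi$ project onto $\zeta_a$, and put $s=\bra1\Pi\ket1\le M/(R^2c_a)$. The POVM with
$E^o=\Pi\otimes I$ and $E^a=(I-\Pi)\otimes I$ earns
\[
(1-s)\Tr\widetilde U^a+s\Tr U^o\ \ge\ \Tr\widetilde U^a-s(4+M)\dim\Hil_i .
\]
Comparing the two bounds gives $\gamma r/2\le\xi+s(4+M)\dim\Hil_i$.
\end{proof}

\subsection{Selecting a strict equilibrium}

We allow general signals in place of recommendations, because
Section~\ref{sec:robust} needs them.

\begin{definition}[Strict plan]
A \emph{plan} consists of spaces $\Hil_i$, finite type sets $T_i$, maps
$\beta_i:T_i\to A_i$, and operators $\rho^t_\omega\succeq0$ on $\Hil$ for
$t\in\prod_iT_i$, with $\sum_t\Tr\rho^t_\omega=1$. Its outcome is
$\nu(\omega,a)=\psi(\omega)\sum_{t:\beta(t)=a}\Tr\rho^t_\omega$. It is \emph{strict} if
\[
\sum_{\omega,t_{-i}}\psi(\omega)\big[u_i(\beta(t),\omega)-u_i(b,\beta_{-i}(t_{-i}),\omega)\big]
\Tr_{-i}\rho^t_\omega
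\]
is positive definite for all $i$, all $t_i$ and all $b\ne\beta_i(t_i)$.
\end{definition}

\begin{proposition}[Selection]\label{prop:select}
Fix a strict plan with outcome $\nu$ in a rich game. For all large $K$ there is a
structure
\[
\widehat\rho_\omega=(1-\eps_\omega)\Big(\sum_t\rho^t_\omega\otimes\proj t\Big)\otimes\sigma_K
+\eps_\omega\tau_\omega,
\]
with $\tau_\omega$ a separable state and $\eps_\omega=O(K^{-1/4})$, all of whose equilibrium
outcomes are within $O(K^{-1/4})$ of $\nu$. The implied constants depend only on the game
and the plan.
\end{proposition}

\begin{proof}
\emph{Step 1: the main cells.} For each $t_i$, give player $i$ a main cell
$\C^{K+1}\otimes\Hil_i$, where the first factor has basis $\ket0,\dots,\ket K$. The main
part of $\Sigma_\omega$ is
\[
\psi'(\omega)\sum_t\sum_{k=1}^K\proj k^{\otimes n}\otimes\rho^t_\omega,
\]
with the term indexed by $t$ placed in the cells $t_1,\dots,t_n$. The weights
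$0\le\psi'\le\psi$ will be fixed in Step 4. On a main cell, this part contributes payoff
operators $\sum_{k\ge1}\proj k\otimes U_k^b$ with $\|U_k^b\|\le1$. The operator $U^b_k$
depends only on $\psi'$ and on the compressions of the other players' POVMs to the
subspaces $\ket k\otimes\Hil_j$.

Write $E_{i,t_i}$ for the POVM on the cell $t_i$, and measure disobedience in copy $k$ by
\[
r_k=\max_{i,t_i}\Tr\big[(\proj k\otimes I)\big(I-E_{i,t_i}^{\beta_i(t_i)}\big)\big].
\]
By strictness and continuity there are $\gamma,\delta>0$, independent of $K$, such that on
every main cell, with $a=\beta_i(t_i)$,
\begin{equation}\label{eq:margin}
r_k\le3\delta\ \text{ and }\ \|\psi'-\psi\|_1\le\delta
\quad\Longrightarrow\quad U_k^a-U_k^b\succeq2\gamma I\quad\text{for all }b\ne a.
\end{equation}

\emph{Step 2: the aiming rule.} Fix an orthonormal basis of each $\Hil_i$. Let
$\mathcal V$ consist of the vectors $\ket k\otimes e$ in all main cells, where $k\ge1$ and
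$e$ is a basis vector. Each $r_k$ is then a continuous function on $\mathcal X$. Choose
continuous $\chi_0,\chi_1:\R\to[0,1]$ such that
\[
\chi_0=1\text{ on }(-\infty,\delta],\quad\chi_0=0\text{ on }[2\delta,\infty),\quad
\chi_1=0\text{ on }(-\infty,2\delta],\quad\chi_1=1\text{ on }[3\delta,\infty),
\]
and set $h_k=\chi_1(r_k)\prod_{k'<k}\chi_0(r_{k'})$. Since $\chi_0\chi_1=0$, at most one
$h_k$ is nonzero. For each sign vector $s\in\{-1,1\}^K$, the function
\[
y_s^\ast=\frac12\Big(1+\sum_ks_kh_k\Big)
\]
is therefore continuous on $\mathcal X$ with values in $[0,1]$.

\emph{Step 3: the superposed signals.} Put $R=K^{1/4}$ and $W_0=4K^{3/4}$, and let $L$ be
a large integer. Carry out the following for each main cell $(i,t_i)$ separately.

By (R2) there are a port $q$ of another player and a background $z$ for which
$\alpha_b=u_i(b,q^1,z)-u_i(b,q^0,z)$ is not constant in $b$. Let $c$ be given by
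Lemma~\ref{lem:steer} for $a=\beta_i(t_i)$, $\alpha$ and $\gamma$. Define the unit vectors
\[
\ket{\phi_s}=\frac1{\sqrt2}\Big(\ket0+\frac1{\sqrt K}\sum_{k=1}^Ks_k\ket k\Big).
\]
For each $s$ and each $l\in\{1,\dots,L\}$, create a bit $y_{s,l}$ at $q$. Link it to
$\phi_s\otimes e$ for each basis vector $e$ of $\Hil_i$, with background $z$ and weight
$W_0/(2^KL)$. With $y_s=\frac1L\sum_ly_{s,l}$ and $s$ uniform, these links add
\begin{equation}\label{eq:act}
W_0\,\Ex_s\Big[\big(u_i(b,q^0,z)+\alpha_by_s\big)\proj{\phi_s}\Big]\otimes I
\end{equation}
to the payoff operator of $b$. Apply Lemma~\ref{lem:control} to each $y_{s,l}$, using
separate new cells, with
\[
F_0=\{y^\ast_s\le(l-1)/L\},\qquad F_1=\{y^\ast_s\ge l/L\}.
\]
For each $s$ this leaves at most one of the $L$ bits undetermined. So
$|y_s-y^\ast_s|\le1/L$ in every equilibrium of the restricted game.

Averaging over the signs gives
\[
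\Ex_s\proj{\phi_s}=\frac12\proj0+\frac1{2K}\sum_{k\ge1}\proj k,\qquad
\Ex_s\big[s_k\proj{\phi_s}\big]=\frac{\ket0\bra k+\ket k\bra0}{2\sqrt K}.
\]
Let $\bar u_b=u_i(b,q^0,z)+\alpha_b/2\in[-1,1]$. Add the bias
$-(W_0\bar u_b/2+R^2c_b)\proj0\otimes I$ to the main cell. If $y_s$ is replaced by
$y_s^\ast$ in \eqref{eq:act}, and the links to $\mathcal V$ are ignored, the payoff
operators on the cell become, up to a common operator,
\begin{equation}\label{eq:ideal}
\sum_{k\ge1}\proj k\otimes\Big(U_k^b+\frac{2\bar u_b}RI\Big)
+\Big(R\alpha_b\sum_{k\ge1}h_k\big(\ket0\bra k+\ket k\bra0\big)-R^2c_b\proj0\Big)\otimes I .
\end{equation}
The replacement causes an error of at most $2W_0\dim\Hil_i/L$ in trace norm. The links to
$\mathcal V$ can be made arbitrarily light by Lemma~\ref{lem:control}(i). Choose first $L$
and then those links so that the total error is at most $R^{-2}$ for every action on
every main cell. In a restricted equilibrium, the POVM on each main cell is then optimal
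for \eqref{eq:ideal} up to $\xi=2|A_i|R^{-2}$.

\emph{Step 4: normalization.} The links in \eqref{eq:act} have total weight $O(W_0)$. By
Lemma~\ref{lem:control}, so do all the events that control the bits $y_{s,l}$. The biases
on main cells have weight $O(W_0+R^2)$. Apply Lemma~\ref{lem:enforce}, and let $W(\omega)$
be the total weight of all events in state $\omega$. Then $W(\omega)=O(K^{3/4})$, and none
of the events depends on $\psi'$. Set
\[
\psi'(\omega)=\psi(\omega)-\frac{W(\omega)}K,\qquad
\widehat\rho_\omega=\frac{\Sigma_\omega}{K\psi(\omega)}.
\]
For large $K$ we have $\psi'\ge0$ and $\|\psi'-\psi\|_1\le\delta$. Each
$\widehat\rho_\omega$ is a density operator of the stated form, with
$\eps_\omega=W(\omega)/(K\psi(\omega))$. The remainder is separable because events are
product states. Payoffs in the scheme are $K$ times those in the resulting structure, so
the two have the same equilibria.

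\emph{Step 5: every copy obeys.} Take $K$ large enough that $2/R\le\min(1,\gamma/2)$. The
shifted operators $U_k^b+(2\bar u_b/R)I$ then have norm at most $2$. By \eqref{eq:margin},
they favour the prescribed action by a margin of $\gamma$ whenever $r_k\le3\delta$.

Fix any equilibrium. We show by induction on $k$ that $r_k\le C'R^{-2}$, where $C'$ does
not depend on $k$ or $K$, and $K$ is so large that $C'R^{-2}\le\delta$. Assume this for
all earlier copies, so that $h_k=\chi_1(r_k)$. Note that when payoff operators are block
diagonal, a POVM that is optimal up to $\xi$ compresses to one that is optimal up to $\xi$
on each block.

If $h_k=0$, then $r_k<3\delta$, and $\ket k\otimes\Hil_i$ is a block of \eqref{eq:ideal}.
The margin $\gamma$ bounds disobedience on this block by $\xi/\gamma$.

If $h_k>0$, then all other $h_{k'}$ vanish. So
$\operatorname{span}(\ket0,\ket k)\otimes\Hil_i$ is a block of \eqref{eq:ideal}, of the
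form treated in Lemma~\ref{lem:steer}. Either $r_k\ge3\delta$ and $h_k=1$, or
$r_k<3\delta$ and the margin holds. In both cases the lemma bounds disobedience by
$C(R^{-2}+\xi)$.

These bounds hold on every main cell and are $O(R^{-2})$, which completes the induction.
The main part has probability $1-O(K^{-1/4})$. On it, some player departs from $\beta$
with probability at most $n\max_kr_k=O(K^{-1/2})$. The outcome is therefore within
$O(K^{-1/4})$ of $\nu$.
\end{proof}

In every equilibrium $h_1=\dots=h_K=0$. Like a guarantee that is never called, the
steering incentive works by excluding the profiles at which it would be used.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $\omega$ choose a Nash equilibrium $\varsigma_\omega\in\Delta(A)$ of the game with
payoffs $u(\cdot,\omega)$. For small $\eta>0$, consider the plan with $T_i=A_i$, $\beta_i$
the identity, and operators
\[
(1-\eta)\rho^a_\omega+\eta\,\varsigma_\omega(a)\frac I{\dim\Hil}.
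\]
The first summand satisfies \eqref{eq:obed}. The second contributes a nonnegative multiple
of $I$ to the left side of \eqref{eq:obed} in each state. For $b\ne a_i$ the multiple is
positive in a state where $a_i$ is strictly dominant. The plan is therefore strict, and
its outcome is within $2\eta$ of $\nu$. Apply Proposition~\ref{prop:select} with $K$ large.
The part of the structure coming from the second summand is separable, so it can be
absorbed into $\tau_\omega$.
\end{proof}

\section{A dichotomy for binary-action supermodular games}\label{sec:super}

Let $A_i=\{0,1\}$, and write
$d_i(a_{-i},\omega)=u_i(1,a_{-i},\omega)-u_i(0,a_{-i},\omega)$. Identify each player with
the port $(0,1)$. The game is \emph{supermodular} if every $w_{ij}(z)\ge0$. It has
\emph{two-sided dominance states} if action $1$ is strictly dominant for everyone in some
state $\bar\omega$, and action $0$ in another. A \emph{weighted potential} is a function
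$P:A\times\Omega\to\R$ such that, for some constants $\lambda_i>0$,
\[
P(1,a_{-i},\omega)-P(0,a_{-i},\omega)=\lambda_id_i(a_{-i},\omega)
\qquad\text{for all }i,\ a_{-i},\ \omega .
\]

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $G$ be a binary-action supermodular game with two-sided dominance states. Suppose that
for all $i\ne j$ some background has $w_{ij}(z)>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $G$ has no weighted potential, then $G$ is rich, and $V_{\mathrm q}=V_{\BCE}$ for
every objective.
\item If $G$ has a weighted potential, then $V_{\mathrm q}=V_{\mathrm c}$ for every
objective that is nondecreasing in the action profile.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The hypotheses give (R1) and (R2). Suppose that (R3) fails. Reversing a cycle exchanges
the two products in (R3), so they are equal on every cycle. Cycles of length two show that
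the vectors $(w_{ij}(z),w_{ji}(z))$ are proportional as $z$ varies. Neither coordinate
vanishes identically, so $w_{ji}=c_{ij}w_{ij}$ for a constant $c_{ij}>0$, and
$c_{ij}c_{ji}=1$. Cycles of length three give $c_{ij}c_{jk}c_{ki}=1$. With $\lambda_1=1$
and $\lambda_i=c_{i1}$ for $i\neq1$, we obtain $\lambda_iw_{ij}=\lambda_jw_{ji}$.

In each state, the increments $\lambda_id_i$ therefore have zero circulation around every
square face of the cube $\{0,1\}^N$. They are thus the increments of a function
$P(\cdot,\omega)$, contrary to assumption. So $G$ is rich, and Corollary~\ref{cor:value}
applies.

(ii) Fix a quantum structure, and choose a strategy profile that maximizes the expectation
of $P$. Let $\nu$ be its outcome. A player's choice of measurement does not affect the
joint law of the state and the other players' actions. The profile is therefore an
equilibrium, and it suffices to prove $V_{\mathrm c}\ge\Ex_\nu V$.

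\emph{Step 1: sequential obedience.} For $S\subseteq N$ let $a^S$ agree with $a$ on $S$
and vanish elsewhere, and put $f(S)=\Ex_\nu P(a^S,\omega)$. The players outside $S$ could
all play $0$, so $f(N)\ge f(S)$. Given weights $\theta_i\ge0$, number the players so that
$\theta_1\le\dots\le\theta_n$, and put $\theta_0=0$ and $[i]=\{1,\dots,i\}$. Then
\[
\sum_i\theta_i\big(f([i])-f([i-1])\big)
=\sum_i(\theta_i-\theta_{i-1})\big(f(N)-f([i-1])\big)\ge0 .
\]
By the minimax theorem there is a random ordering of the players under which every
player's expected increment to $f$ is nonnegative. Draw it independently of
$(\omega,a)\sim\nu$, and let $S_i$ be the set of predecessors of $i$. We obtain
\begin{equation}\label{eq:seq}
\Ex\big[a_i\,d_i(a^{S_i}_{-i},\omega)\big]\ge0\qquad\text{for every }i .
\end{equation}
This is the sequential obedience condition of~\cite{MOT2024}. Mix into $\nu$, with a small
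weight $\eta$, the outcome in which everyone plays $1$ in state $\bar\omega$ and $0$
otherwise. All the inequalities \eqref{eq:seq} then become strict.

\emph{Step 2: a classical structure.} We use a finite version of the construction
in~\cite{MOT2024}. Draw $m$ uniformly from $\{1,\dots,L\}$. A player with $a_i=1$ is told
the number $m+|S_i|+1$, and the other players receive a blank signal. For each number
$t\le n$, add an event of probability $C/L$ in state $\bar\omega$ in which everyone is told
$t$. Scale down the other probabilities in that state, by a factor $1-O(1/L)$, to preserve
the prior.

For a large constant $C$, types $t\le n$ play $1$ against any behaviour. Now let
$n<t\le L+1$, and suppose that all lower types play $1$. Whatever the ordering, exactly one
value of $m$ gives player $i$ the number $t$, and the predecessors with $a_j=1$ then have
lower numbers. By supermodularity, $L$ times the unnormalized gain of type $t$ is at least
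the left side of \eqref{eq:seq} minus $O(1/L)$. This is positive for large $L$.

By induction, in every equilibrium the action profile is at least $a$ with probability
$1-O(1/L)$. Letting $L\to\infty$ and then $\eta\to0$ gives $V_{\mathrm c}\ge\Ex_\nu V$.
\end{proof}

\section{Robustness to quantum incomplete information}\label{sec:robust}

Let $g=(g_i)$ be a finite game of complete information, with $n\ge2$ and $|A_i|\ge2$.
Kajii and Morris~\cite{KM1997} consider perturbations in which, with high probability,
every player knows that their payoff function is $g_i$. We express this knowledge by a
local test that never gives a false positive.

\begin{definition}[Quantum robustness]
A \emph{quantum $\eps$-elaboration} of $g$ is a basic game with the same action sets,
together with a quantum information structure and projections $\Pi_i$ on $\Hil_i$, such
that
\[
(\Pi_i\otimes I)\rho_\omega=0\ \text{ whenever }u_i(\cdot,\omega)\ne g_i,\qquad
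\sum_\omega\psi(\omega)\Tr\Big[\rho_\omega\bigotimes_i\Pi_i\Big]\ge1-\eps .
\]
A distribution $\mu\in\Delta(A)$ is \emph{quantum robust} if for every $\delta>0$ there is
$\eps>0$ such that every quantum $\eps$-elaboration has an equilibrium whose action
distribution is within $\delta$ of $\mu$.
\end{definition}

For diagonal states and projections, these are the finite $\eps$-elaborations
of~\cite{KM1997}.

Call an action $a_i$ \emph{exposed} if it is the unique best reply to some belief in
$\Delta(A_{-i})$. An action is a best reply to some belief without being exposed exactly
when
\[
\max_{\pi\in\Delta(A_{-i})}\ \min_{b\ne a_i}\ \big[g_i(a_i,\pi)-g_i(b,\pi)\big]=0 .
\]
The left side is continuous in $g$, and adding a constant to $g_i(a_i,\cdot)$ shifts it by
that constant. So outside a closed null set of games, every best reply is exposed.

\begin{theorem}[Robustness]\label{thm:robust}
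\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Let $\mu$ be a correlated equilibrium of $g$ that uses only exposed actions. For
every $\eps>0$ there is a separable quantum $\eps$-elaboration in which every equilibrium
has action distribution within $\eps$ of $\mu$.
\item Suppose that every action that is a best reply to some belief is exposed. Then $\mu$
is quantum robust if and only if it is the unique correlated equilibrium of $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Omega=\prod_i\big(\{g_i\}\cup\{0,1\}^A\big)$ and $u_i(\cdot,\omega)=\omega_i$.
This game is rich. The indicators of a player's own actions give (R1). The indicators of
pairs $(a_i,a_j)$ give (R2). For (R3), take a cycle of length two whose forward
coefficients are $1$ and whose backward coefficients are $0$.

We define a plan with every $\Hil_i=\C$. Player $i$ has an \emph{ordinary} type for each
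action used by $\mu$, and a \emph{committed} type for each action in $A_i$. The map
$\beta_i$ sends a type to its action. The joint law of states and types is a mixture of
four laws, with weights $1-2\eta-\eta^2$, $\eta$, $\eta$ and $\eta^2$ respectively.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item The state is $g$, and ordinary types are drawn from $\mu$.
\item One ordinary type of one player $i$ is drawn uniformly, and $\omega_i=g_i$. The other
players have committed types, drawn from a belief that exposes $i$'s action. Each of them
has as payoff the indicator of their prescribed action.
\item A profile of committed types is drawn uniformly, with those indicator payoffs.
\item A profile of committed types and a state are drawn uniformly and independently.
\end{enumerate}
By (d) the prior has full support. For small $\eta$ the plan is strict, by (a) and (b) for
ordinary types and by (b)--(d) for committed types. Ordinary types of $i$ occur only when
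$\omega_i=g_i$.

Apply the construction of Proposition~\ref{prop:select}, choosing every link that touches
an ordinary main cell of player $i$ to have $\omega_i=g_i$. Such links arise in two places.
For the links in Step 1 of Lemma~\ref{lem:detect}, the function $\varphi$ depends only on
the other player's payoff, so $\omega_i$ can be chosen freely. For the links in
\eqref{eq:act}, we need a nonconstant $\alpha$ with $\omega_i=g_i$. This exists unless all
differences $g_i(b,\cdot)-g_i(b',\cdot)$ are constant. In that case we omit Step 3 of
Proposition~\ref{prop:select} on the ordinary cells of $i$. The margin in
\eqref{eq:margin} then holds on those cells regardless of $r_k$, and each $\ket k$ spans a
block up to the error $R^{-2}$ from the links to $\mathcal V$. The bound $\xi/\gamma$ of
Step 5 therefore still applies.

Let $\Pi_i$ project onto the span of $\ket1,\dots,\ket K$ in all the ordinary cells of $i$.
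Biases on main cells use only $\ket0$. So whenever $\omega_i\ne g_i$, player $i$ holds a
vector annihilated by $\Pi_i$. All the tests $\Pi_i$ succeed with probability at least
$1-3\eta-O(K^{-1/4})$. Taking $\eta$ small and then $K$ large proves (i).

(ii) Correlated equilibria exist and use only best replies. By (i), a quantum robust $\mu$
must equal each of them.

For the converse we adapt the argument of~\cite{KM1997}. Let $E$ be an equilibrium of an
$\eps$-elaboration, with action distribution $\mu'$. For a player $i$ and a map
$f:A_i\to A_i$, consider the deviation
\[
\widetilde E^b=(I-\Pi_i)E_i^b(I-\Pi_i)+\sum_{a:f(a)=b}\Pi_iE_i^a\Pi_i .
\]
In states with $u_i(\cdot,\omega)\ne g_i$ it changes nothing, and these states have total
probability at most $\eps$. On the operators $\Pi_i\rho_\omega\Pi_i$ it acts as $E_i$
followed by $f$. By the Cauchy--Schwarz inequality,
\[
\sum_\omega\psi(\omega)\|\rho_\omega-\Pi_i\rho_\omega\Pi_i\|_1
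\le2\sum_\omega\psi(\omega)\sqrt{\Tr[(I-\Pi_i)\rho_\omega]}\le2\sqrt\eps .
\]
Since the deviation is unprofitable,
$\Ex_{\mu'}[g_i(f(a_i),a_{-i})-g_i(a)]\le C\sqrt\eps$, where $C$ depends only on $g$. As
$\eps\to0$, every limit point of such $\mu'$ is a correlated equilibrium. A unique
correlated equilibrium is therefore quantum robust.
\end{proof}

In a $2\times2$ coordination game with two strict equilibria, every action is exposed.
Neither equilibrium is then quantum robust, although a strictly risk-dominant one is
robust to all classical elaborations~\cite{KM1997}.

\section{Classical and quantum guarantees: a worked example}\label{sec:example}

Two players choose whether to invest, with $a_i=1$ for investment. Not investing pays $0$.
Fix $0<\eta<\frac16$. The prior and the payoffs from investing are
\[
\begin{array}{c|ccc}
 & \text{bad} & \text{normal} & \text{good}\\\hline
\psi & \eta & 1-2\eta & \eta\\
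d_1 & a_2-2 & a_2-\frac9{10} & 1+2a_2\\[2pt]
d_2 & a_1-2 & a_1-\frac9{10} & 1+a_1
\end{array}
\]
The normal state is a coordination game in which not investing is strongly risk dominant.
The designer wants joint investment, so $V=a_1a_2$.

\begin{proposition}\label{prop:example}
In this game $V_{\mathrm q}=1$, and separable structures approach this value. Every
classical structure, with finitely or countably many signals, has an equilibrium in which
the probability that anyone invests is at most $6\eta$.
\end{proposition}

\begin{proof}
Always investing is a BCE, since each player's expected gain is at least
$-\eta+\frac1{10}(1-2\eta)+2\eta>0$. The ratio $w_{12}/w_{21}$ is $1$ in the normal state
and $2$ in the good state, so there is no weighted potential.
Theorem~\ref{thm:dichotomy}(i) and Corollary~\ref{cor:value} give the first claim.

For the second, define $P$ in the three states by
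\[
a_1a_2-2(a_1+a_2),\qquad a_1a_2-\tfrac9{10}(a_1+a_2),\qquad 2a_1a_2+a_1+a_2 .
\]
The increment of $P$ in $a_i$ is at least $d_i$. Start with nobody investing, and let the
players take turns switching to investment at all types with positive gain. By
supermodularity, no type wants to switch back, and the profiles increase to an
equilibrium. No step lowers $\Ex P$, so $\Ex P\ge0$ in the limit. In the good state
$P\le4$. In the other states $P\le-\frac45$ unless nobody invests, in which case $P=0$.
Investment outside the good state therefore has probability at most $5\eta$, and the good
state adds at most $\eta$.
\end{proof}

If $d_2$ in the good state is raised to $1+2a_1$, then $P$ becomes an exact potential. The
classical bound is unchanged, and Theorem~\ref{thm:dichotomy}(ii) gives
$V_{\mathrm q}\le6\eta$, while $V_{\BCE}=1$. The modified game satisfies (R1) and (R2), so
(R3) cannot be dropped from Theorem~\ref{thm:main}. It also shows that making investment
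more attractive can lower the quantum guarantee from $1$ to nearly $0$.

\section{Concluding remarks}

In rich games, obedience is the only constraint on a designer with quantum signals, even
when the worst equilibrium is played. The further constraints of the classical theory
depend on the assumption that distinct signals can be perfectly distinguished. Removing
them requires no entanglement. The construction uses nonorthogonal signals in two places:
to obtain a decreasing response from complementarities, and to let one small incentive
serve many copies of a game.

The results have limits. Implementation is approximate and concerns outcomes, so we do not
claim that the equilibrium strategies are unique. The solution concept is Bayes Nash
equilibrium, with players holding exactly the designed structure, and nothing is proved
about rationalizability or learning. The signal spaces are finite but very large, since
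there is a bit for every sign vector and the detectors come from a compactness argument.
We do not know the least dimension needed for a given accuracy, or the set of
implementable outcomes in general games that are not rich.

\end{document}
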